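# Safe Policy Iteration with Sublinear Batches: Tight Bounds on the Per-Iteration Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy iteration guarantees with high probability that every update improves the policy. In a tabular problem with $S$ states, the existing analysis pays for this with order $S/\epsilon^2$ rollouts per update, where $\epsilon$ is the normalized greedy advantage at which the algorithm stops. We determine the smallest possible batch when rollouts start from the initial state distribution. Fix the number of actions, the discount factor and the confidence, and let $\epsilon$ be small. Safely obtaining a strict improvement of a given policy takes

$$\Theta\left(\frac{S^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt S}{\epsilon^2}+\frac{B}{\epsilon}+\frac{B}{\epsilon^2\log (B+2)}\right)$$

rollouts, where $B$ is the number of states in which the policy gives some action probability zero. The cost is thus sublinear in $S$ for fully stochastic policies and linear for deterministic ones. We then give an algorithm that, from any fully stochastic policy, improves at every update and reaches greedy advantage below $\epsilon$, with a batch that is optimal up to logarithmic factors. Its total number of rollouts is polynomial, but we do not claim that this total is optimal.

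**Keywords:** Reinforcement Learning, Safe Policy Iteration, Monotonic Improvement, Sample Complexity, Distribution Testing

## 1. Introduction

Approximate policy iteration may replace a policy with a worse one. Conservative Policy Iteration (Kakade and Langford, 2002; Kakade, 2003) and Safe Policy Iteration (SPI, Pirotta et al., 2013; Metelli et al., 2021) prevent this by taking a step for which a lower bound on the improvement is positive. When the bound is estimated from data, each step must wait for a batch of rollouts. Metelli et al. (2021, Remarks 11 and 12) call the size of this batch the *per-iteration sample complexity*.

Their three algorithms all use batches at least linear in the number of states $S$. The algorithm aUSPI works with rollouts from the initial distribution. With $A$ actions and all deterministic policies as targets, its policy chooser draws order $A^2S\log A/\epsilon^2$ of them (their Lemma 15). The algorithms aSSPI and aSASPI restart the system in every state–action pair. These batches suffice to find a nearly greedy policy, whereas safety only asks for a better one. We ask how much can be saved, and whether the saving can be kept over a whole run.

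Batch sizes that ensure monotonic improvement have also been derived for policy gradients (Papini et al., 2017, 2022). Thomas et al. (2015) select a candidate policy on one part of the data and validate it on another, and we use the same scheme. Other offline methods control the loss relative to a baseline (Ghavamzadeh et al., 2016; Laroche et al., 2019). Bastani et al. (2026) compare finding an optimal policy, finding an improving one, and deciding whether one exists. They work in a one-step model, with instance classes defined by the effects in individual contexts.

The closest technical work is on testing whether two discrete distributions are equal. The sample complexity of that problem is known (Chan et al., 2014; Diakonikolas et al., 2021). Gerber et al. (2023) attain it by comparing empirical counts and validating the resulting classifier. The exponent $2/3$ below comes from these results, and our Lemma 6 adapts the analysis of Gerber et al. That approach needs the freedom to move probability in both directions. It does not apply where an action has probability zero, and repeated updates drive a policy toward exactly such points.

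Our contributions are:

1. lower bounds for arbitrary update rules, including a linear bound for deterministic policies that holds even when an improvement is known to exist (Section 3);
2. matching upper bounds, which give the cost of a safe update for every policy (Section 4);
3. a convergent algorithm whose batch is optimal up to logarithmic factors at every iteration (Section 5).

| Setting | Rollouts per update |
|---|---|
| aUSPI (Metelli et al., 2021) | $O(S/\epsilon^2)$ |
| One update of a fully stochastic policy | $\Theta(S^{2/3}/\epsilon^{4/3}+\sqrt S/\epsilon^2)$ |
| One update of a deterministic policy | $\Theta(S/\epsilon+S/(\epsilon^2\log S))$ |
| Every update of Algorithm 1, from a fully stochastic policy | $\widetilde O(S^{2/3}/\epsilon^{4/3}+\sqrt S/\epsilon^2)$ |

Table 1: Batch sizes for fixed $A$, discount factor and confidence, and small $\epsilon$.

Section 2 fixes the model, and Section 6 discusses what remains open. One proof is deferred to Appendix A.

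## 2. Preliminaries

**Markov Decision Processes** We consider Markov Decision Processes (MDPs) with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. Let $H=1/(1-\gamma)$. For a stationary policy $\pi$, we write $J^\pi\in[0,H]$ for its expected return and $d^\pi$ for its normalized discounted state distribution. Let $q^\pi=(1-\gamma)Q^\pi\in[0,1]$. The expected advantage of $\pi'$ over $\pi$ is

$$\mathbb A_\pi^{\pi'}=\sum_s d^\pi(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).$$

The normalized advantage of a greedy policy $\pi^+$ is

$$\Gamma(\pi)=(1-\gamma)\mathbb A_\pi^{\pi^+}=\sum_s d^\pi(s)\sum_a\pi(a|s)\Big(\max_{a'}q^\pi(s,a')-q^\pi(s,a)\Big).$$

The algorithm aUSPI stops when an estimate of $\Gamma(\pi)$ falls below $\epsilon$.

Let $\|\pi'-\pi\|_\infty=\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$. We use three results of Metelli et al. (2021, Equation 14, Lemma 24 and Lemma 7):

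$$J^{\pi'}-J^\pi\ge H\,\mathbb A_\pi^{\pi'}-\tfrac12\gamma H^3\|\pi'-\pi\|_\infty^2,\tag{1}$$

$$\|q^{\pi'}-q^\pi\|_\infty\le H\|\pi'-\pi\|_\infty,\tag{2}$$

$$J^{*}-J^\pi\le H^2\,\|d^{\pi^*}/d^\pi\|_\infty\,\Gamma(\pi).\tag{3}$$

A state is a *boundary state* of $\pi$ if some action has probability zero there. We write $B$ for the number of boundary states, and call $\pi$ *fully stochastic* if $B=0$.

**Sampling Model** The learner knows $S$, $A$, $\gamma$ and the current policy. A *rollout* starts from $\mu$, and the learner observes states and rewards. The lower bounds allow rollouts of any length under any history-dependent behavior. The upper bounds use rollouts of expected length at most $2H$ that deviate from the current policy once. An *update rule* with budget $n$ draws at most $n$ rollouts and returns a stationary policy $\pi'$.

**Definition 1.** *An update rule for $\pi$ is $(\epsilon,\delta)$-safe if, in every MDP,*

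*(a) $\Pr(J^{\pi'}<J^\pi)\le\delta$, and*

*(b) $\Pr(J^{\pi'}>J^\pi)\ge1-\delta$ whenever $\Gamma(\pi)\ge\epsilon$.*

*The smallest budget of such a rule is denoted by $N(\pi,\epsilon,\delta)$.*

**Notation** A *signed distribution* on a finite set $I$ is a pair of nonnegative vectors $(p^+,p^-)$ with total mass at most one. A draw equals $(i,\pm1)$ with probability $p_i^\pm$, and is void with the remaining probability. We write $m=p^++p^-$, $D=p^+-p^-$ and $D_i^+=\max\{D_i,0\}$. We also define

$$\Phi(S,\theta,L)=\frac{S^{2/3}L^{1/3}}{\theta^{4/3}}+\frac{\sqrt{SL}+L}{\theta^2}.$$

If the number of draws is Poisson, the counts of the different outcomes are independent Poisson variables. For $X\sim\mathrm{Poi}(\lambda)$ we use the bounds $\Pr(X\le\lambda-t)\le e^{-t^2/(2\lambda)}$ and $\Pr(X>2\lambda)\le e^{-\lambda/3}$.

## 3. Lower Bounds on the Batch Size

Both lower bounds use one family of MDPs. Fix $\pi$ and a set of $k\le S-2$ *decision states*. In each decision state $s$, give the name *go* to a least likely action, and let $x_s\le1/2$ be its probability under $\pi$. Two further states are absorbing, with rewards $1$ and $0$. All other states are unreachable.

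Given a signed distribution of total mass one on the decision states, define an MDP as follows:

- The initial distribution is $\mu=m$.
- Every action in a decision state has reward $1/2$.
- *Go* leads to the rewarding absorbing state with probability $p_s^+/m_s$, and to the other absorbing state otherwise. (If $m_s=0$, its effect is arbitrary.)
- Every other action leaves the state unchanged.

One draw from $(p^+,p^-)$ is enough to simulate an entire rollout under any behavior. Let $\varphi(x)=x/(1-\gamma+\gamma x)$, so that $0\le\varphi(x)\le Hx$.

**Lemma 2.** *Let $\pi'$ play go with probabilities $x'_s$. Then*

$$J^{\pi'}-J^\pi=\frac{\gamma H}{2}\sum_sD_s\big(\varphi(x'_s)-\varphi(x_s)\big),\qquad \Gamma(\pi)\ge\kappa\sum_sD_s^+,$$

*where $\kappa=\gamma(1-\gamma)^2/4$. If $x_s\le(1-\gamma)/2$ for all $s$, we may take $\kappa=\gamma/9$.*

**Proof** States with $m_s=0$ contribute nothing. In the others, the Bellman equation gives

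$$V^\pi(s)=\frac H2+\frac{\gamma H D_s}{2m_s}\,\varphi(x_s),$$

and likewise for $\pi'$. This proves the identity.

Let $r_s=(1-\gamma)/(1-\gamma+\gamma x_s)$. Then $d^\pi(s)=m_sr_s$, and the $q^\pi$-value of *go* minus that of any other action is $\gamma r_sD_s/(2m_s)$. Hence

$$\Gamma(\pi)\ge\frac\gamma2\sum_s(1-x_s)\,r_s^2D_s^+.$$

Finally, $1-x_s\ge1/2$ and $r_s\ge1-\gamma$. If $x_s\le(1-\gamma)/2$, then $r_s\ge2/3$. ■

### 3.1 Arbitrary Policies

We use the following result (Diakonikolas et al., 2021, Theorem 1.2). Let $P,P'$ be unknown distributions on $k\ge2$ points, let $\theta$ be below an absolute constant, and let $\delta'\le1/5$. Distinguishing $P=P'$ from $\mathrm{TV}(P,P')\ge\theta$ with error probability at most $\delta'$ requires $\Omega(\Phi(k,\theta,\log(1/\delta')))$ samples.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $S\ge4$, $\delta\le1/10$, every policy $\pi$ and $\epsilon\le c\kappa$,*

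$$N(\pi,\epsilon,\delta)\ge c\,\Phi\big(S,\epsilon/\kappa,\log(1/\delta)\big).$$

*Here $\kappa$ is as in Lemma 2.*

**Proof** Take $k=S-2$ and a safe rule with budget $n$. Given samples from $P$ and $P'$, simulate the rule with $(p^+,p^-)=(P/2,P'/2)$. Let $w_s=\varphi(x'_s)-\varphi(x_s)$, and answer "different" if $w\ne0$.

If $\mathrm{TV}(P,P')\ge2\epsilon/\kappa$, then $\Gamma(\pi)\ge\epsilon$ by Lemma 2. By (b), $w\neq0$ with probability at least $1-\delta$.

Now let $P=P'$, and write $\Pr_0$ for the resulting law. For $\xi\in[-1,1]^k$ and $t\in(0,1)$, consider the perturbed instance

$$p_s^\pm=(1-t)\frac{P_s}{2}+t\,\frac{1\pm\xi_s}{2k}.$$

It has $D=t\xi/k$, so (a) gives $\Pr(\langle w,\xi\rangle<0)\le\delta$ in this instance. The law of its $n$ draws is within total variation $nt$ of the unperturbed law. Letting $t\to0$ yields $\Pr_0(\langle w,\xi\rangle<0)\le\delta$. Averaging over a uniform $\xi$ gives $\Pr_0(w\ne0)\le2\delta$.

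The test therefore has error at most $2\delta$, and the cited bound applies. ■

### 3.2 Policies on the Boundary

If $x_s=0$, the probability of *go* can only increase. The learner must then find a *nonnegative* vector that is positively correlated with $D$. We construct good states whose data are at least as well explained by bad states.

**Theorem 4.** *There are absolute constants $c,k_0>0$ such that the following holds. Let $\epsilon\le\gamma/1440$, $k_0\le k\le S-2$ and $0\le x\le(1-\gamma)/2$. Suppose that $\pi$ has an action of probability at most $x$ in each of $k$ states. For every update rule with budget*

$$n\le c\gamma^2\left(\frac k\epsilon+\frac{k}{\epsilon^2\log k}\right),$$

*there is an MDP with $\Gamma(\pi)\ge\epsilon$ in which $\Pr(J^{\pi'}-J^\pi\le H^2x)\ge1/3$.*

For $x=0$, the rule fails to improve at all with probability at least $1/3$. The theorem does not use requirement (a).

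**Proof** Use these $k$ states as decision states, and set

$$\theta=\frac{720\,\epsilon}{\gamma}\le\frac12,\qquad\lambda=\max\left\{\frac1\theta,\ \frac1{8\theta^2\log k}\right\}.$$

For small enough $c$ we have $n\le k\lambda$.

*The instance.* Make each state independently *good* with probability $1/10$, and *bad* otherwise. Assign the intensities

$$\lambda_s^+=\lambda(1+\theta),\qquad\lambda_s^-=\begin{cases}\lambda&\text{if $s$ is good},\\ \lambda(1+2\theta)&\text{if $s$ is bad}.\end{cases}$$

Their sum $\Lambda$ lies in $[2k\lambda,4k\lambda]$. Let $p_s^\pm=\lambda_s^\pm/\Lambda$. Then $D_s=\xi_s\lambda\theta/\Lambda$, where $\xi_s=1$ for good states and $\xi_s=-1$ for bad ones.

Except with probability $e^{-k/80}$, at least $k/20$ states are good. In that case $\sum_sD_s^+\ge\theta/80$, so Lemma 2 with $\kappa=\gamma/9$ gives $\Gamma(\pi)\ge\epsilon$.

*The data.* Draw independent counts $X_s\sim\mathrm{Poi}(\lambda_s^+)$ and $Y_s\sim\mathrm{Poi}(\lambda_s^-)$. List the corresponding outcomes in random order and give the first $n$ to the rule, padding arbitrarily if there are too few. Padding is needed with probability at most $e^{-\Lambda/8}\le e^{-k/2}$. Otherwise the rule receives $n$ independent draws from $(p^+,p^-)$.

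*The posterior.* Given the counts, the types are independent. The odds of bad against good in state $s$ are

$$9\,e^{-2\theta\lambda}(1+2\theta)^{Y_s}.\tag{P.1}$$

If $\lambda=1/\theta$, these odds are at least $9e^{-2}>1$ for every value of $Y_s$.

Otherwise $\lambda=1/(8\theta^2\log k)$. With probability at least $1-1/k$, all states satisfy $Y_s\ge\lambda-2\sqrt{\lambda\log k}$. Since $2\theta-2\theta^2\le\log(1+2\theta)\le2\theta$, we then have

$$Y_s\log(1+2\theta)-2\theta\lambda\ \ge\ -2\theta^2\lambda-4\theta\sqrt{\lambda\log k}\ \ge\ -\tfrac14-\sqrt2\ >\ -2.$$

So (P.1) again exceeds one in every state.

*Conclusion.* Let $w_s=\varphi(x_s')\ge0$, and condition on the counts and on the randomness of the rule. When all the odds exceed one, the $\xi_s$ can be coupled with independent fair signs $\xi'_s\ge\xi_s$. Since $w\geq0$,

$$\Pr(\langle w,D\rangle>0)\le\Pr(\langle w,\xi'\rangle>0)\le\tfrac12.$$

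Under the prior, and with genuine independent draws, it follows that $\Pr(\langle w,D\rangle>0)\le1/2+1/k+e^{-k/2}$. For large $k_0$, some instance with at least $k/20$ good states therefore has $\Pr(\langle w,D\rangle>0)\le2/3$. Whenever $\langle w,D\rangle\le0$, Lemma 2 gives

$$J^{\pi'}-J^\pi\le\frac{\gamma H}2\,\|D\|_1\max_s\varphi(x_s)\le H^2x.\qquad■$$

## 4. A Single Safe Update

### 4.1 Comparing Actions

Fix a reference distribution $\nu(\cdot|s)$ on actions for each state, and a set $I$ of triples $(s,a,b)$.

**Comparison Sampling Procedure** Follow $\pi$ for $t$ steps with probability $(1-\gamma)\gamma^t$, reaching $s\sim d^\pi$. Draw $a$ uniformly and $b\sim\nu(\cdot|s)$. The draw is void if $(s,a,b)\notin I$. Otherwise, play $a$ or $b$ according to a fair coin, and then follow $\pi$. Read the reward after a second, independent delay with the same law, and round it randomly to $Y\in\{0,1\}$. The mean of $Y$ is the $q^\pi$-value of the action played. Report the triple with sign $+1$ if $a$ was played and $Y=1$, or if $b$ was played and $Y=0$. Report it with sign $-1$ otherwise.

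One rollout thus yields one draw from a signed distribution on $I$. For $i=(s,a,b)$,

$$m_i=\frac{d^\pi(s)\nu(b|s)}A,\qquad D_i=m_i\big(q^\pi(s,a)-q^\pi(s,b)\big).\tag{4}$$

Given $w\in[-1,1]^I$ and a step $\eta>0$, we update

$$\pi'(\cdot|s)=\pi(\cdot|s)+\eta\sum_{a,b:\,(s,a,b)\in I}\nu(b|s)\,w_{(s,a,b)}\,(\mathbf e_a-\mathbf e_b),\tag{5}$$

where $\mathbf e_a$ is the point mass on $a$. Let $u=H\eta A$.

**Lemma 5.** *Suppose that (5) defines a policy. Then $\|q^{\pi'}-q^\pi\|_\infty\le2u$. If also $\langle w,D\rangle\ge\tau$ and $u\le\tau/4$, then $J^{\pi'}-J^\pi\ge Hu\tau/2$.*

**Proof** We have $\|\pi'-\pi\|_\infty\le2\eta A$, so (2) gives the first claim. By (4), $\mathbb A_\pi^{\pi'}=u\langle w,D\rangle$. So (1) gives $J^{\pi'}-J^\pi\ge H(u\tau-2u^2)\ge Hu\tau/2$. ■

**Validation** Given $w$ and a threshold $\tau$, take $n$ fresh draws. Score the outcome $(i,z)$ as $zw_i$, and a void draw as $0$. *Accept* $w$ if the average score is at least $2\tau$. By Hoeffding's inequality, both of the following hold except with probability $2e^{-n\tau^2/2}$:

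- acceptance implies $\langle w,D\rangle\ge\tau$;
- $\langle w,D\rangle\ge3\tau$ implies acceptance.

### 4.2 Two-Sided Updates

Let $b(s)$ be a most likely action of $\pi$, and let $\nu(\cdot|s)$ be the point mass on $b(s)$. The *two-sided test* on a set $I$ of triples $(s,a,b(s))$ takes $\mathrm{Poi}(n)$ draws. Let $X_i$ and $Y_i$ count the outcomes $(i,+1)$ and $(i,-1)$. The test sets $w_i=\operatorname{sign}(X_i-Y_i)$, with $\operatorname{sign}(0)=0$, and validates $w$ with $\tau=\sqrt{2L/n}$.

**Lemma 6.** *There is an absolute constant $C_0$ such that the following holds for $L\ge1$, $\theta\in(0,1]$ and $n\ge C_0\Phi(S,\theta,L)$. Except with probability $4e^{-L}$, the two-sided test uses at most $3n$ rollouts, accepts only if $\langle w,D\rangle\ge\tau$, and accepts if*

$$\sum_s d^\pi(s)\max_{a:\,(s,a,b(s))\in I}\big|q^\pi(s,a)-q^\pi(s,b(s))\big|\ \ge\ A\theta.\tag{6}$$

An empty maximum is zero. The lemma is a variant of Propositions 2 and 4 of Gerber et al. (2023). We prove it in Appendix A, since we need it for distributions of mass less than one.

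### 4.3 One-Sided Updates

In boundary states we need $w\ge0$. We use the Poisson generating function: if $X\sim\mathrm{Poi}(np^+)$ and $Y\sim\mathrm{Poi}(np^-)$ are independent, then

$$\mathbb E\big[(1+t)^X(1-t)^Y\big]=e^{ntD}.$$

This nonnegative statistic suppresses coordinates with $D<0$ exponentially. We choose $t$ separately for each coordinate to control the variance.

**Lemma 7.** *For every $\delta>0$ there is $M_0$ such that the following holds for $M\ge\max\{|I|,M_0\}$, $\theta\in(0,1]$ and*

$$n=\left\lceil1024\left(\frac M\theta+\frac{M}{\theta^2\log M}\right)\right\rceil.$$

*There is a test that proposes $w\in[0,1]^I$ and, except with probability $\delta$, uses at most $5n$ draws, accepts only if $\langle w,D\rangle\ge\tau:=\theta/(12M^{1/8})$, and accepts if $\sum_iD_i^+\ge\theta$.*

**Proof** Let $\ell=\log M$ and $W=M^{1/8}$. Take a pilot batch of $\mathrm{Poi}(n)$ draws, and let $N_i$ count those with index $i$. Set

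$$\Lambda_i=2N_i+16\ell,\qquad t_i=\sqrt{\frac{\ell}{8\Lambda_i}}<\frac1{11},\qquad\sigma_i=\frac1{nt_i}.$$

From a second batch of $\mathrm{Poi}(n)$ draws, with counts $X_i$ and $Y_i$, compute

$$f_i=(1+t_i)^{X_i}(1-t_i)^{Y_i},\qquad w_i=\min\{1,f_i/W\}.$$

Finally, validate $w$ with threshold $\tau$.

*The pilot batch.* If $nm_i>16\ell$, then $\Pr(2N_i<nm_i)\le M^{-2}$. So, except with probability $1/M+e^{-n/3}$, we have $\Lambda_i\ge nm_i$ for all $i$ and $\sum_iN_i\le2n$. Condition on such a pilot batch. Then

$$e^{nm_it_i^2}\le W,\qquad\sum_i\sigma_i^2\le\frac{32}{n\ell}+\frac{128M}{n^2}\le\frac{\theta^2}{16M},\qquad\sum_i\sigma_i\le\frac\theta4,\tag{P.2}$$

where the last bound follows by Cauchy–Schwarz. We drop the index $i$ in the next two steps.

*Coordinates with $D\le0$.* Here $w^2\le w\le f/W$ and $\mathbb Ef=e^{-|D|/\sigma}$. Since $ye^{-y}\le1$ and $y^2e^{-y}\le1$ for $y\ge0$,

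$$\mathbb E[Dw]\ge-\sigma/W,\qquad\operatorname{Var}(Dw)\le\sigma^2.$$

*Coordinates with $D>0$.* The variable $w$ increases with $X$, so lowering $p^+$ to $p^-$ can only lower its mean. After this change, $\mathbb Ef=1$ and $\mathbb Ef^2=e^{2np^-t^2}\le W$. The inequality $\min\{f,W\}\ge f-f^2/(4W)$ then gives $\mathbb Ew\ge3/(4W)$.

With the original parameters,

$$\mathbb Ef^{-1}=\exp\left(\frac{-D/\sigma+nmt^2}{1-t^2}\right)\le W^2e^{-D/\sigma}.$$

By Markov's inequality,

$$\operatorname{Var}(Dw)\le D^2\Pr(f<W)\le W^3D^2e^{-D/\sigma}\le W^3\sigma^2.$$

*Conclusion.* Suppose $\sum_iD_i^+\ge\theta$. The $w_i$ are independent, so (P.2) gives

$$\mathbb E\langle w,D\rangle\ge\frac{\theta}{2W},\qquad\operatorname{Var}\langle w,D\rangle\le\frac{W^3\theta^2}{16M}.$$

By Chebyshev's inequality, $\langle w,D\rangle\ge\theta/(4W)=3\tau$ except with probability $W^5/M=M^{-3/8}$. Validation errs with probability at most $2e^{-n\tau^2/2}\le2\exp(-M^{3/4}/\ell)$. The second batch exceeds $2n$ draws with probability at most $e^{-n/3}$. All these error probabilities tend to zero as $M\to\infty$, uniformly in $\theta$. ■

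### 4.4 The Cost of an Update

**Theorem 8.** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\delta\in(0,1/10]$. There are $c,C,\epsilon_0>0$ such that, for all $S\ge4$, all $\epsilon\le\epsilon_0$ and every policy $\pi$ with $B$ boundary states,*

$$c\,\Psi\le N(\pi,\epsilon,\delta)\le C\,\Psi,\qquad\Psi=\frac{S^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt S}{\epsilon^2}+\frac B\epsilon+\frac B{\epsilon^2\log(B+2)}.$$

*The constant $C$ does not depend on $\gamma$.*

**Proof** Theorem 3 gives the first two terms of the lower bound. Theorem 4, with $x=0$ and $k=\min\{B,S-2\}$, gives the last two when $k\ge k_0$. When $k<k_0$, the last two terms are $O(\epsilon^{-2})$ and are absorbed by the second.

For the upper bound, let $\theta=\epsilon/(4A)$. First run the two-sided test with $L=\log(8/\delta)$ on all triples $(s,a,b(s))$ such that $s$ is not a boundary state and $a\ne b(s)$. If it rejects and $B>0$, run the test of Lemma 7 with confidence parameter $\delta/2$. For this second test, take $\nu=\pi$, all triples whose state is a boundary state, and $M=\max\{BA^2,M_0\}$.

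Return $\pi$ if neither test accepts, or if a test would exceed its stated number of draws. Otherwise apply (5) with

$$\eta=\frac1A\min\left\{\frac{\tau}{4H},\ \pi_{+}\right\},$$

where $\tau$ is the threshold of the accepting test and $\pi_+$ is the smallest positive entry of $\pi$.

The result is a policy. In the two-sided case, only positive entries change, each by at most $\eta A\le\pi_+$. In the one-sided case, each action loses at most a fraction $\eta A\le1$ of its probability.

With probability at least $1-\delta$, both tests behave as stated. Acceptance then implies strict improvement by Lemma 5, which proves (a).

For (b), suppose $\Gamma(\pi)\ge\epsilon$. The contribution of a state $s$ to $\Gamma(\pi)$ is at most $2d^\pi(s)\max_a|q^\pi(s,a)-q^\pi(s,b(s))|$. So if the non-boundary states contribute at least $\epsilon/2$, then (6) holds. Otherwise the boundary states contribute at least $\epsilon/2$. Taking $a$ greedy in (4) then gives $\sum_iD_i^+\ge\epsilon/(2A)\geq\theta$ for the second test. In both cases some test accepts.

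The two tests together use at most $C\Psi$ rollouts. ■

**Remark 1 (Comparison with Distance Estimation).** The rate $S/(\epsilon^2\log S)$ is familiar from estimating the $L_1$ distance between two distributions (Valiant and Valiant, 2011; Jiao et al., 2018). For fixed $\epsilon$, it is sublinear in $S$. Improving a deterministic policy also costs $S/\epsilon$, so it remains linear in $S$.

**Remark 2 (On Resets).** If rollouts may start in any state, as in aSSPI and aSASPI, the dependence on $S$ disappears for a simple reason. Suppose $\Gamma(\pi)\ge\epsilon$. Among $O(\epsilon^{-1}\log(1/\delta))$ states drawn from $d^\pi$, one has normalized greedy advantage at least $\epsilon/2$ with high probability. Estimate $q^\pi$ within $\epsilon/16$ at the drawn states, and switch to the best estimated action in one state where its estimated advantage is at least $\epsilon/4$, if there is one. This is a safe rule with $\widetilde O(A/\epsilon^3)$ rollouts.

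## 5. Safe Policy Iteration with Sublinear Batches

Theorem 8 does not yet give a convergent algorithm. Repeated updates push the probabilities of bad actions toward zero, where Theorem 4 applies. Freezing small probabilities is not enough either, because a frozen action may become the best one later.

Algorithm 1 maintains a *floor* $\beta$ below all probabilities. It calls an action *free* in state $s$ if $\pi(a|s)\ge\beta+\eta$, and it compares only free actions. When the test rejects, the floor is lowered by $R$ steps, which frees every action. If the test soon rejects again, the algorithm stops. The analysis shows that the best actions are unlikely to have all returned to the floor in so short a time.

Let $\pi_0$ be fully stochastic, let $\epsilon,\delta\in(0,1)$, and let $C_1$ be a large absolute constant. Set

$$\theta=\frac\epsilon{4A},\qquad\beta_0=\min\Big\{\theta,\ \min_{s,a}\pi_0(a|s)\Big\},\qquad L=C_1\log\frac{SA}{\epsilon\delta\beta_0},$$

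$$n=\lceil C_0\Phi(S,\theta,L)\rceil,\qquad\tau=\sqrt{\frac{2L}n},\qquad K=\left\lceil\frac{16}{\theta\tau}\right\rceil+1,$$

$$R=1+\left\lceil\frac1\theta\log\frac{2KSA}\delta\right\rceil,\qquad\eta=\frac{\beta_0}{HKR},\qquad u=H\eta A,\qquad T_0=\frac\theta{8u}.$$

**Algorithm 1** Floored SPI.

> **input:** fully stochastic policy $\pi_0$, accuracy $\epsilon$, confidence $\delta$
>
> 1. Set $\pi\leftarrow\pi_0$ and $\beta\leftarrow\beta_0$.
> 2. **for** each of at most $K$ phases **do**
>    - (a) Set $\beta\leftarrow\beta-R\eta$ and $t\leftarrow0$.
>    - (b) Run the two-sided test on $I=\{(s,a,b(s)):a\ne b(s),\ a\text{ free in }s\}$.
>    - (c) **if** it accepts $w$, update $\pi$ by (5), set $t\leftarrow t+1$, and go to (b).
>    - (d) **if** $t\le T_0$, **return** $\pi$.
> 3. **return** $\pi$.

Every test uses fresh rollouts, and no data are stored between tests.

**Theorem 9.** *In every MDP, with probability at least $1-\delta$, Algorithm 1 has the following properties.*

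*(i) Every update strictly increases $J^\pi$.*

*(ii) At most $6n$ rollouts are drawn before the first update, between consecutive updates, and after the last one. Here*

$$n=\widetilde O\left(\frac{S^{2/3}A^{4/3}}{\epsilon^{4/3}}+\frac{\sqrt S\,A^2}{\epsilon^2}\right).$$

*(iii) It stops after $\widetilde O(An/(\epsilon^2\beta_0))$ updates and returns a policy with $\Gamma(\pi)<\epsilon$.*

*The notation $\widetilde O$ hides powers of $L$ and no dependence on $\gamma$.*

By (3), the returned policy has the same kind of near-optimality guarantee as that of aUSPI.

**Proof** *Step 1: the iterates are policies.* Since $KR\eta\le\beta_0$, the floor remains nonnegative. We check that all entries remain at least $\beta$, whether or not the tests err.

A free action other than $b(s)$ loses at most $\eta$ in an update. The action $b(s)$ has probability at least $1/A$ and loses at most $A\eta$. This is harmless, because $\eta\le\beta_0/R\le\theta^2\le1/(16A^2)$ and $\beta\le1/(4A)$. Actions that are not free do not change.

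Note also that $b(s)$ is always free, and that every entry is at least $\beta+R\eta$ just after the floor is lowered.

*Step 2: improvement and termination.* Let $T=2/(u\tau)$. Let $E_1$ be the event that the first $\lceil T\rceil+K+1$ tests behave as in Lemma 6. We have $\tau^{-2}=O(S/\theta^2)$, whatever the value of $L\ge1$. Hence $T+K$ is bounded by a fixed power of $SA/(\epsilon\delta\beta_0)$, and $\Pr(E_1)\ge1-\delta/2$ for large $C_1$.

We have $u=A\beta_0/(KR)\le\tau/4$. On $E_1$, Lemma 5 shows that each update gains at least $Hu\tau/2$. Since $J^\pi\in[0,H]$, there are at most $T$ updates and at most $T+K$ tests, so $E_1$ covers the whole run. This proves (i). Substituting the parameters gives

$$T=\frac{2KR}{A\beta_0\tau}=\widetilde O\left(\frac{An}{\epsilon^2\beta_0}\right).$$

Call a phase *short* if it has at most $T_0$ updates. At most $T/T_0=16/(\theta\tau)<K$ phases are not short, so the algorithm returns in line (d). Two consecutive rejections produce a phase with no update, which ends the run. This proves (ii).

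*Step 3: the best actions do not all return to the floor.* Fix a phase and condition on the history at its start. Let $q^0$ be the value of $q^\pi$ at that time. Call $(s,U)$ a *cut* if $U$ is a nonempty proper set of actions and

$$\min_{a\in U}q^0(s,a)-\max_{a\notin U}q^0(s,a)\ge\theta.$$

The sets $U$ at a given state are nested, so there are fewer than $SA$ cuts.

Acceptance is correlated with $w$. To remove this dependence, consider an auxiliary process that applies every proposed $w$, without validation, for $\lfloor T_0\rfloor$ updates. The real phase agrees with it until the first rejection. By Lemma 5, throughout this process,

$$\|q^\pi-q^0\|_\infty\le2uT_0=\theta/4.\tag{P.3}$$

Fix a cut $(s,U)$. In one update, $\pi(U|s)/\eta$ changes by a sum of conditionally independent terms $\zeta$. There is one term for each triple $(s,a,b(s))\in I$ with exactly one of its two actions in $U$.

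Each such term equals $\operatorname{sign}(X-Y)$, where $X$ counts the outcomes favoring the action in $U$ and $Y$ counts the others. If $d^\pi(s)=0$, the term vanishes. Otherwise, by (4) and (P.3), the means of these independent Poisson variables have ratio $(1+g)/(1-g)$ for some $g\ge\theta/2$. This ratio is at least $e^\theta$. Exchanging the values of $X$ and $Y$ therefore shows that $\Pr(\zeta=1)\ge e^\theta\Pr(\zeta=-1)$. Consequently,

$$\mathbb Ee^{-\theta\zeta}=1+(1-e^{-\theta})\big(e^\theta\Pr(\zeta=-1)-\Pr(\zeta=1)\big)\le1.$$

Thus $\exp(-\theta\,\pi(U|s)/\eta)$ is a nonnegative supermartingale. If at some time no action of $U$ is free, then $\pi(U|s)$ has dropped by more than $(R-1)\eta$ since the start of the phase. By Ville's maximal inequality, this has probability at most

$$e^{-\theta(R-1)}\le\frac\delta{2KSA}.$$

Take a union bound over phases and cuts. With probability at least $1-\delta/2$, every cut of a short phase contains a free action at the end of that phase. Call this event $E_2$.

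*Step 4: the returned policy.* Assume $E_1$ and $E_2$, and let $\pi$ be the policy at the end of the final, short phase.

Fix $s$ and sort the actions by decreasing $q^0(s,\cdot)$. Let $j$ be the position of the first free action. For each $i<j$, the first $i$ actions include no free action, so they do not form a cut. Each of the first $j-1$ consecutive differences of $q^0(s,\cdot)$ is therefore less than $\theta$. With (P.3), this gives

$$\max_aq^\pi(s,a)-\max_{a\text{ free}}q^\pi(s,a)\le(A-1)\theta+\frac\theta2\le\frac\epsilon4.$$

Let $\rho(s)=\max_{a\text{ free}}|q^\pi(s,a)-q^\pi(s,b(s))|$. Every free action is then within $\epsilon/4+2\rho(s)$ of the best action. The actions that are not free have total probability at most $A(\beta+\eta)\le A\beta_0\le\epsilon/4$.

The last test rejected, so (6) fails, which means $\sum_sd^\pi(s)\rho(s)<\epsilon/4$. Altogether,

$$\Gamma(\pi)\le\frac\epsilon4+2\sum_sd^\pi(s)\rho(s)+\frac\epsilon4<\epsilon.\qquad■$$

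**Corollary 10.** *Let $S\geq4$, $\delta\le1/10$ and $\epsilon\le c\kappa$, with $c$ and $\kappa$ as in Theorem 3 applied to $\pi_0$. Consider any algorithm started at $\pi_0$, possibly one that stores all its data. Suppose that in every MDP, with probability at least $1-\delta$, it strictly improves at every update, draws at most $n'$ rollouts before its first update, and stops with $\Gamma(\pi)<\epsilon$. Then*

$$n'\ge c\,\Phi\big(S,\epsilon/\kappa,\log(1/\delta)\big).$$

*In particular, for fixed $A$ and $\gamma$, the batch of Algorithm 1 is optimal up to a power of $L$.*

**Proof** Return the first updated policy if it appears within $n'$ rollouts, and return $\pi_0$ otherwise. If $\Gamma(\pi_0)\ge\epsilon$, a successful run must make an update. This rule is therefore $(\epsilon,\delta)$-safe, and Theorem 3 applies. ■

**Remark 3 (On the Total Sample Complexity).** From the uniform policy, $\beta_0=\theta$, and our bound on the total number of rollouts is $\widetilde O(A^2n^2/\epsilon^3)$. For fixed $A$ and $\epsilon$, this grows as $S^{4/3}$, whereas the corresponding bound for aUSPI is linear in $S$. Algorithm 1 minimizes the data needed for each certified improvement, and its individual improvements are small.

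## 6. Discussion and Conclusions

We have determined how far the per-iteration sample complexity of SPI can be reduced when rollouts start from the initial distribution. For fixed accuracy, number of actions, discount factor and confidence, the answer is order $S^{2/3}$ for fully stochastic policies and order $S$ for deterministic ones. The smaller rate can be maintained until the algorithm stops, up to logarithmic factors.

This gives a statistical reason for keeping the iterates stochastic, in addition to the usual one of controlling the change in the state distribution. When every action has positive probability, an update can move in either direction, and its errors cancel across states. At a deterministic policy this cancellation is unavailable, and Theorem 4 shows that no other method can replace it.

Three questions remain open. We have not determined the optimal dependence on $A$. Our lower bounds are uniform in $\gamma\ge1/2$ when the relevant states have an action of probability at most $(1-\gamma)/2$, but the dependence on $\gamma$ is not settled for other policies. Finally, we do not know whether batches of order $S^{2/3}$ can be combined with a nearly linear total number of rollouts without storing data.

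## Appendix A. Additional Proofs and Derivations

**Proof of Lemma 6** By the validation guarantee and the Poisson tail bound, it suffices to show that (6) implies $\langle w,D\rangle\ge3\tau$ except with probability $e^{-L}$. Coordinates with $m_i=0$ can be ignored.

*Majority votes.* Let $h_N(y)$ be the expected sign of a sum of $N\ge1$ independent signs with mean $y\in[0,1]$. For $N=2k+1$,

$$h_N'(y)=N\binom{2k}{k}4^{-k}(1-y^2)^k.$$

This is nonnegative. It is at least $\sqrt{N/8}$ for $y\le N^{-1/2}$, because $\binom{2k}k4^{-k}\ge(4k+1)^{-1/2}$. Deleting a random vote shows that $h_{2k+2}=h_{2k+1}$. Since $h_N(0)=0$, every $N\ge1$ satisfies

$$h_N(y)\ge\tfrac14\min\{1,y\sqrt N\}.$$

*The mean.* Fix a coordinate. By symmetry, assume $D\ge0$. Put $\lambda=nm$, $y=D/m$ and $\sigma=\sqrt{1+\lambda}/n$. Given $N=X+Y\geq1$, the mean of $w$ is $h_N(y)$.

The Paley–Zygmund inequality gives $\Pr(N>\lambda/2)\ge\lambda/(4(1+\lambda))$. On this event, $N\ge\max\{1,\lambda/2\}\ge(1+\lambda)/3$. Hence

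$$\mathbb Ew\ge\frac\lambda{16(1+\lambda)}\min\left\{1,\ y\sqrt{\frac{1+\lambda}3}\right\}\ge\frac1{28}\min\left\{1,\frac D\sigma\right\}.$$

For the last step, note that the first minimum can equal one only if $\lambda\ge2$. Thus every coordinate satisfies

$$\mathbb E[D_iw_i]\ge\frac{D_i^2}{28(|D_i|+\sigma_i)}.$$

By (4) and (6), there is a set $F$ of at most $S$ coordinates with $\sum_{F}|D_i|\ge\theta$. Also, $\sum_F\sigma_i\le\sqrt{S/n}+S/n$. Cauchy–Schwarz gives

$$\mathbb E\langle w,D\rangle\ge\frac{\theta^2}{28(\theta+\sqrt{S/n}+S/n)}\ge\frac1{84}\min\left\{\theta,\ \theta^2\sqrt{\frac nS},\ \frac{\theta^2n}S\right\}.\tag{P.4}$$

*Concentration.* Let $Z_i=|D_i|-D_iw_i\in[0,2|D_i|]$. A Chernoff bound gives

$$\Pr(Z_i\ne0)\le\exp\left(-n\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\right)\le\exp\left(-\frac{nD_i^2}{2m_i}\right).$$

Therefore $\mathbb E\exp(nZ_i^2/(8m_i))\le2$. The $Z_i$ are thus independent sub-Gaussian variables whose squared sub-Gaussian norms sum to at most $8/n$. By the general Hoeffding inequality (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8), there is an absolute constant $C$ such that, except with probability $e^{-L}$,

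$$\langle w,D\rangle\ge\mathbb E\langle w,D\rangle-C\sqrt{L/n}.$$

For large $C_0$, the condition $n\ge C_0\Phi(S,\theta,L)$ makes the right side of (P.4) at least $(C+3\sqrt2)\sqrt{L/n}$. Hence $\langle w,D\rangle\ge3\tau$. ■
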